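# Exact Fairness Bounds For Sharing Action Profiles In Service-Oriented Bandit Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In cloud-based recognition, a multi-user bandit algorithm can learn how many of $M$ identical devices should use each of $S$ transmission settings. It must then decide which device receives which setting. Atan, Andreopoulos, Tekin and van der Schaar use a random permutation for the sake of fairness. On a single run, however, a device can then drift from its fair share by order $\sqrt k$ in $k$ transactions, far more than the logarithmic regret of learning. We ask how fair this assignment can be, and whether learning the recognition rates $\mu_a$ makes it fairer. We give a deterministic rule that ignores all feedback and keeps every device, over every time window, within $(1-1/M)\sum_{a<b}|\mu_a-\mu_b|$ expected recognitions of its share, summed over contexts. This constant is exact: against arbitrary profile sequences, no rule guarantees less, however it learns, except on a null set of rate vectors. A rule that does better at even one rate vector must accept deviations of order $\sqrt{k\ln\ln k}$ at others, and this order is attained. The construction also makes online apportionment exactly unbiased, with optimal deviation over time windows, for any number of parties.**

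***Index Terms*—multi-armed bandits, fairness, cloud computing, carpool problem, online apportionment, superefficiency**

## I. Introduction

Devices that offload video recognition to a shared cloud server compete for its processing time. If all of them send long, high-quality videos, the server becomes congested and all recognition rates fall. The best operating point may therefore give some devices a good transmission setting and others a poor one.

The service-oriented algorithm of Atan *et al.* [1] learns this operating point with logarithmic regret. It identifies joint actions that differ by a permutation of the devices, and treats each resulting *profile* as one arm. Having chosen a profile, it hands out the settings in random order so that no device is favored.

This equalizes the devices on average over runs, but a user experiences only one run. If the best profile mixes settings with different rates, each user's accumulated advantage is a random walk. An individual user then loses or gains more through the permutation step than through all of the exploration.

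We therefore ask: *what is the smallest unfairness with which a sequence of profiles can be shared online?* A cloud that knew the rates could give the best settings to the devices that lag behind, and keep any two devices within one expected recognition of each other. One might expect a cloud that learns the rates to approach this performance. We show that it cannot, and we determine exactly what it can achieve.

### A. Related Work

Fair bandit algorithms commonly constrain expected rewards. Examples are egalitarian assignment [2] and learning under envy-freeness in expectation [3], where realized envy is bounded by $\sqrt k$ up to logarithmic factors. For adversarial item values, essentially this growth is unavoidable even when the values are known [4]. Our problem has finitely many item types, and every device receives one item per transaction.

The closest results come from scheduling. For $M=2$, our problem is online edge orientation, a case of the carpool problem [5]. The greedy rule is optimal there, with imbalance linear in $S$ [6], [7]. Recent work treats the dependence on the horizon [8] and randomized orientation of sequences fixed in advance [9].

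Bárány [10] showed that, in a vector balancing game with nonparallel vectors, a bounded convex region in which the play can be kept must contain a translate of their zonotope. This yields our constant when $M=2$ and the rule is required to keep all count differences bounded. These results balance one sequence of choices. We must balance $M$ sequences that jointly fill each profile, and our lower bound must cover rules that let the counts diverge in order to equalize estimated rewards.

Cembrano *et al.* [11] study online apportionment among $S$ parties. They prove that the optimal deterministic deviation is $(S-1)/2$. Extending the rounding scheme of [12], they also construct an unbiased method with deviation below one when $S\le3$, and show that this guarantee is impossible for $S\ge4$.

Our rule greedily minimizes a sum of squares, a familiar design that was recently shown to be optimal in the majorization sense for scalar loads [13]. Our statistical arguments adapt Le Cam's principle that superefficiency is confined to null sets [14], Farrell's iterated-logarithm lower bound for sequential tests [15], and the confidence sequences of Darling and Robbins [16].

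### B. Paper Contribution

Our contributions are the following.

- We show that one minimum-cost assignment per transaction makes every pair of devices follow the greedy carpool rule simultaneously. This gives the constant in the abstract for all rate vectors at once, at no cost in regret (Theorem 1).
- We prove that no learning rule improves this constant outside a null set of rate vectors (Theorem 2). The main tool is a schedule that turns any improvement into a linearly growing imbalance of counts.
- We show that the price of an improvement at a single rate vector has order exactly $\sqrt{k\ln\ln k}$ (Theorems 3 and 4).
- We obtain unbiased online apportionment with deviation below $\lfloor S/2\rfloor$ for every $S$. For odd $S$, this matches the optimum of [11] for methods that need not be unbiased (Theorem 5).

**Table I.** Comparison with other work on fair sharing.

| | [1] | [6], [7] | [10] | This work |
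|---|---|---|---|---|
| Devices covered | Any $M$ | $M=2$ | $M=2$ | Any $M$ |
| Bounded on every run | No | Yes | Yes | Yes |
| Exact dependence on the rates | No | No | Yes | Yes |
| Lower bound for all learning rules | No | No | No | Yes |

Section II gives the model, Section III the assignment rule and Section IV the lower bounds. Section V treats apportionment, Section VI evaluates an example and Section VII concludes.

## II. System Description and System Model

### A. Profiles and Assignments

There are $M\ge2$ devices and a set $\mathcal A=\{1,\dots,S\}$ of settings, with $S\ge2$. As in [1], $\mathcal H$ is the set of profiles, i.e., of permutation classes in $\mathcal A^M$. A *condition* $z=(t,g)$ consists of a contention level and a congestion level, and ranges over a finite set $\mathcal Z$. Setting $a$ has the unknown recognition rate $\mu_{z,a}$ under condition $z$. Thus $\mu\in(0,1)^D$, where $D=|\mathcal Z|S$.

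Let $\mathcal Q\subseteq\mathcal Z\times\mathcal H$ contain the pairs that can occur. Transaction $k$ has three steps:

1) A *schedule* announces $(z(k),h(k))\in\mathcal Q$.
2) A *rule* chooses an assignment $(a_1(k),\dots,a_M(k))\in h(k)$.
3) Each device $m$ obtains a Bernoulli result with mean $\mu_{z(k),a_m(k)}$. The results are conditionally independent and are revealed to the cloud.

The schedule represents the environment together with whichever algorithm selects the profiles. Both schedule and rule may randomize and may use the entire history. Neither receives $\mu$ as an input, although either may be designed for a particular vector. For a given rule, $\Pr^\pi_\mu$ and $E^\pi_\mu$ refer to schedule $\pi$ and rates $\mu$.

**Definition 1 (Probes and Richness).** A *probe* for condition $z$ and settings $a\ne b$ is a pair $(z,h)\in\mathcal Q$ in which $j$ devices use $a$ and the other $M-j$ use $b$, with $\gcd(j,M)=1$. The set $\mathcal Q$ is *rich* if it has a probe for every $z$ and every $a\neq b$. ■

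For instance, $\mathcal Q$ is rich if outside traffic allows any profile to meet any congestion level. Our upper bounds hold for every $\mathcal Q$. Section IV-C gives the form of the lower bounds without richness.

### B. Fairness Measures

Let $N_m(k)\in\mathbb Z^D$ count how often device $m$ has received each pair $(z,a)$ in the first $k$ transactions.

**Definition 2 (Surplus and Unfairness).** The *surplus* of device $m$ is
$$x_m(k)=N_m(k)-\frac1M\sum_{m'=1}^M N_{m'}(k).$$
For a valuation $v\in\mathbb R^D$, its *unfairness* up to time $k\le\infty$ is
$$\omega_m(v,k)=\sup_{0\le k_1\le k_2\le k}\big|v\cdot\big(x_m(k_2)-x_m(k_1)\big)\big|.\tag{1}$$
■

For $v=\mu$, this is the largest number of expected recognitions that the device gains or loses against the cluster average in any time window. Other valuations measure bits, frames or energy.

**Definition 3 (Guaranteed Unfairness and Worst-Case Drift).** For a given rule and device $m$, let
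$$q_W(\mu)=\inf_\pi\Pr\nolimits^\pi_\mu\{\omega_m(\mu,\infty)\le W\}.$$
The *guaranteed unfairness* and the *worst-case drift* are
$$U_m(\mu)=\inf\{W>0:q_W(\mu)>0\},\qquad F_m(k)=\sup_{\mu,\pi}E^\pi_\mu|\mu\cdot x_m(k)|,$$
with $\inf\varnothing=\infty$. ■

A lower bound on $U_m$ thus excludes even guarantees that hold with a small fixed probability. Our results involve the two quantities
$$\lambda=1-\frac1M,\qquad \Gamma(v)=\sum_{z\in\mathcal Z}\sum_{a<b}|v_{z,a}-v_{z,b}|.\tag{2}$$

Under the random permutation of [1], $\mu\cdot x_m(k)$ is a martingale whose increments have variance at most $1/4$. Hence $F_m(k)\le\sqrt k/2$. If one profile with unequal rates is repeated, this martingale is a nondegenerate random walk and the unfairness is almost surely infinite.

## III. Balanced Assignment Algorithm

### A. Proposed Assignment Rule

The rule gives each device, as far as the profile allows, a setting that it has seldom received. To break ties, we fix an offset $o\in\mathbb R^S$. If $S$ is odd, then $o=0$. If $S$ is even, then $o_a=\frac12$ for $a\le S/2$ and $o_a=-\frac12$ otherwise.

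> **Algorithm 1: Balanced Assignment**
>
> **Initialization:** $N_{m,z,a}=0$ for all $m,z,a$.
>
> **Repeat**
> 1. Receive the announcement $(z,h)$.
> 2. Choose $(a_1,\dots,a_M)\in h$ minimizing $\sum_{m=1}^M\left(N_{m,z,a_m}-\frac mM\,o_{a_m}\right)$.
> 3. For each $m$, give setting $a_m$ to device $m$ and set $N_{m,z,a_m}\leftarrow N_{m,z,a_m}+1$.

Step 2 is an $M\times M$ assignment problem, solvable in $O(M^3)$ operations. The rule stores $MD$ counters and nothing per profile.

### B. Analysis

For $y\in\mathbb R^S$ and $B\subseteq\mathcal A$, write $y(B)=\sum_{a\in B}y_a$, and let $e_a$ be the $a$th unit vector. Put $f(j)=j(S-j)/2$. The centered permutohedron is
$$\Pi=\{y\in\mathbb R^S:\ y(\mathcal A)=0,\ \ y(B)\le f(|B|)\ \ \forall B\subseteq\mathcal A\}.$$
We have $o\in\Pi$, because $o(B)\le\frac12\min\{|B|,S-|B|\}$. The first lemma is a form of the known invariant for greedy carpooling [6], [7], adapted to our offset. The second is standard.

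**Lemma 1 (Safe Exchange).** Let $d\in\mathbb Z^S$ satisfy $d+o\in\Pi$, and let $0<\theta<1$. If $a\ne b$ and $d_a+\theta o_a\le d_b+\theta o_b$, then $d+e_a-e_b+o\in\Pi$.

*Proof:* See Appendix A. ■

**Lemma 2 (Width of the Permutohedron).** For all $y\in\Pi$ and $v\in\mathbb R^S$, we have $|v\cdot y|\le\frac12\sum_{a<b}|v_a-v_b|$.

*Proof:* See Appendix A. ■

**Theorem 1.** *On every run of Algorithm 1, under any schedule,*
$$\omega_m(v,\infty)\le\lambda\Gamma(v)\qquad\text{for all } m \text{ and all } v\in\mathbb R^D.\tag{3}$$
*Moreover, $\|N_m(k)-N_{m'}(k)\|_\infty\le\lfloor S/2\rfloor$ for all $m,m',k$.*

*Proof:* Fix $z$ and $m<m'$, and let $d_a=N_{m,z,a}-N_{m',z,a}$. We show by induction that
$$d+o\in\Pi\quad\text{at all times}.\tag{4}$$
This holds initially. The vector $d$ changes only when the condition is $z$ and the two devices receive different settings, say $a_m=a$ and $a_{m'}=b$. Exchanging these two settings gives another assignment in the same profile. By minimality in Step 2,
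$$d_a+\theta o_a\le d_b+\theta o_b,\qquad\theta=\frac{m'-m}M\in(0,1).$$
The new difference is $d+e_a-e_b$, so Lemma 1 preserves (4).

Apply Lemma 2 to (4) and sum over $z$. For each $m'\ne m$, the quantity $v\cdot(N_m-N_{m'})$ remains in a fixed interval of length $\Gamma(v)$. Since $x_m=\frac1M\sum_{m'\ne m}(N_m-N_{m'})$, we obtain (3). Finally, (4) gives $|d_a|\le f(1)+|o_a|=\lfloor S/2\rfloor$. ■

Since (3) holds for all valuations at once, each device may judge its share by its own private valuation.

For the consequence for learning, let $\eta(t,h)$ be the average rate of profile $h$ under contention $t$, as in [1], and let $\eta^*(t)=\max_h\eta(t,h)$. The regrets of the cluster and of device $m$ along a run are
$$R(k)=\sum_{l\le k}\big[\eta^*(t(l))-\eta(t(l),h(l))\big],\qquad R_m(k)=\sum_{l\le k}\big[\eta^*(t(l))-\mu_{z(l),a_m(l)}\big].$$

**Corollary 1.** *Suppose that the cloud knows the congestion level caused by each profile, and replace the random permutation in the service-oriented algorithm of [1] by Algorithm 1. For every fixed contention sequence, the distribution of $R(k)$ is unchanged, and $|R_m(k)-R(k)|\le\lambda\Gamma(\mu)$ on every run.*

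*Proof:* The algorithm of [1] uses only the sum of the $M$ results. Given the past and $(t,h)$, the distribution of this sum does not depend on the assignment. Hence the profile sequence keeps its distribution. The second claim follows from $R_m(k)=R(k)-\mu\cdot x_m(k)$. ■

## IV. Limits of Learning-Based Assignment

Algorithm 1 discards all feedback. We now show that using the feedback cannot improve (3). Throughout Sections IV-A and IV-B, $\mathcal Q$ is rich and a device $m$ is fixed.

### A. The Steering Schedule

We construct a schedule under which any rule that beats (3) for $v$ must let the surplus grow linearly in another direction $u$.

Fix $v$ and $0<W<\lambda\Gamma(v)$. List the vectors $e_{z,a}-e_{z,b}$ with $v_{z,a}>v_{z,b}$ as $r_1,\dots,r_n$, and fix a probe for each. Let $s_i=v\cdot r_i>0$, so that $\sum_is_i=\Gamma(v)$.

Call $u\in\mathbb R^D$ *separating* for $v$ if $\|u\|_\infty=1$ and the slopes $\sigma_i=u\cdot r_i/s_i$ are distinct. Such a vector exists because the vectors $r_i/s_i$ are distinct. Fix one, and renumber so that $\sigma_1>\dots>\sigma_n$.

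Divide $[0,W]$ from left to right into closed intervals $J_1,\dots,J_n$, where $J_i$ has length $Ws_i/\Gamma(v)$. Put
$$\rho=\frac14\Big(\lambda-\frac W{\Gamma(v)}\Big)\min_is_i,\qquad s(k)=v\cdot x_m(k),\qquad L(k)=\min_{0\le l\le k}s(l).$$

> **Algorithm 2: Steering Schedule for $(v,u,W)$**
>
> **Repeat** (one phase)
> 1. Let $k_0$ be the current time. Take the first $i$ with $s(k_0)-L(k_0)\in J_i$.
> 2. Announce the probe of $r_i$ repeatedly, until $s(k)-L(k_0)$ is at distance more than $\rho$ from $J_i$.
>
> As soon as $\omega_m(v,k)>W$, announce a fixed element of $\mathcal Q$ forever.

Step 1 is well defined, since $s(k)-L(k)\in[0,W]$ as long as $\omega_m(v,k)\le W$.

**Lemma 3 (Forced Drift).** There are constants $\kappa>0$ and $C$ such that, on every run of Algorithm 2 and for every $k$,
$$\omega_m(v,k)\le W\quad\Longrightarrow\quad u\cdot x_m(k)\ge\kappa k-C.\tag{5}$$
If the entries of $v$ are distinct, then the same $u,W,\kappa,C$ can be used for all valuations in a neighborhood of $v$.

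*Proof:* See Appendix A. ■

The lemma assumes nothing about the rule. The schedule can also be restarted at any time, with surplus and unfairness measured from that time.

**Corollary 2.** *(i) No rule guarantees a bound smaller than $\lfloor S/2\rfloor$ on all count differences. (ii) Let the announcements be independent and uniform on $\mathcal Q$. For every rule and every $v$, almost surely either $x_m$ is unbounded or $\omega_m(v,\infty)\ge\lambda\Gamma(v)$.*

*Proof:* (i) Suppose that all count differences are at most an integer $B<\lfloor S/2\rfloor$. Then $\|x_m\|_\infty\le\lambda B$. For $v=e_{z,a}$, the unfairness is at most $2\lambda B<\lambda(S-1)=\lambda\Gamma(v)$. Lemma 3 then makes $x_m$ unbounded, a contradiction.

(ii) Fix a rational $W\in(0,\lambda\Gamma(v))$ and divide time into blocks of length $k$. Given the past, a block agrees with a restarted steering schedule with probability $|\mathcal Q|^{-k}$. Almost surely some block does. If $\omega_m(v,\infty)\le W$, then $u\cdot x_m$ rises by at least $\kappa k-C$ across that block. This holds almost surely for all $k$ and all such $W$. ■

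### B. Analysis

A learning rule need not keep $x_m$ bounded, since only $\mu\cdot x_m$ matters to it. However, after $k$ transactions it cannot distinguish $\mu$ from $\mu+\delta u$ when $\delta\ll k^{-1/2}$. Under the second vector, the drift (5) is worth about $\delta k$ recognitions. The next lemma is the standard estimate that makes this precise.

**Lemma 4 (Change of Rates).** Fix a rule, a schedule and $\mu,\nu\in(0,1)^D$. Let $\delta=\|\nu-\mu\|_\infty$ and $K=M/\min_{z,a}\mu_{z,a}(1-\mu_{z,a})$. Every event $\mathcal E$ determined by the first $k$ transactions satisfies
$$|\Pr\nolimits_\nu\{\mathcal E\}-\Pr\nolimits_\mu\{\mathcal E\}|^2\le e^{Kk\delta^2}-1,\tag{6}$$
$$\Pr\nolimits_\mu\{\mathcal E\}\ge e^{-Kk\delta^2}\Pr\nolimits_\nu\{\mathcal E\}^2.\tag{7}$$

*Proof:* See Appendix A. ■

**Theorem 2.** *For every rule, $U_m(\mu)\ge\lambda\Gamma(\mu)$ for Lebesgue-almost every $\mu\in(0,1)^D$.*

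*Proof:* For a rational $W>0$ and an integer $n\ge2$, let $\mathcal B$ be the set of vectors $\mu$ with distinct entries such that $\lambda\Gamma(\mu)>W$ and $q_W(\mu)\ge2/n$. Countably many sets of this form cover the exceptions, apart from the null set of vectors with two equal entries. It suffices to show that $\mathcal B$ is null.

The set $\mathcal B$ is measurable. Indeed, $\Pr^\pi_\mu\{\omega_m(\mu,k)\le W\}$ is a finite sum, over histories, of nonnegative polynomials in $\mu$ times indicators of closed sets. It is therefore upper semicontinuous, and so is its infimum $q_W$ over $\pi$ and $k$.

Suppose that $\mathcal B$ has positive measure. Take a Lebesgue density point $\mu\in\mathcal B$ and a separating vector $u$ for $\mu$. As $\delta\to0$, the complement of $\mathcal B$ has measure $o(\delta^D)$ in the cube of radius $(n+1)\delta$ around $\mu$. Hence, for every small $\delta$, there is a $\nu$ with $\|\nu-\mu\|_\infty\le\delta$ such that
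$$\nu_i=\nu+i\delta u\in\mathcal B,\qquad i=1,\dots,n.$$
Lemma 3 applies to all these vectors, with constants $\kappa,C$ independent of $\delta$.

Let $k=\lceil\delta^{-3/2}\rceil$. Consider the schedule with $n$ blocks of length $k$ that restarts Algorithm 2 for $(\nu_i,u,W)$ in block $i$. Define
$$\mathcal E_i=\{\omega_m(\nu_i,nk)\le W\}.$$
On $\mathcal E_i$, the increment $X$ of $x_m$ over block $i$ satisfies $|\nu_i\cdot X|\le W$ and $u\cdot X\ge\kappa k-C$. For $j\ne i$ and small $\delta$, it follows that
$$|\nu_j\cdot X|\ge\delta(\kappa k-C)-W>W.$$
Thus $\mathcal E_1,\dots,\mathcal E_n$ are disjoint.

On the other hand, $\Pr_{\nu_i}\{\mathcal E_i\}\ge2/n$ because $\nu_i\in\mathcal B$. Since $nk(n+1)^2\delta^2\to0$, inequality (6) gives $\Pr_\mu\{\mathcal E_i\}\ge2/n-o(1)$. These probabilities sum to more than one for small $\delta$, a contradiction. ■

The exceptional set is empty for every rule whose worst-case drift is of no larger order than that of the random permutation. In fact, a slightly weaker assumption suffices.

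**Theorem 3.** *Suppose that $F_m(k)=o(\sqrt{k\ln\ln k})$. For every $\mu\in(0,1)^D$ and $0<W<\lambda\Gamma(\mu)$, the steering schedule gives $\omega_m(\mu,\infty)>W$ almost surely. In particular, $U_m(\mu)\ge\lambda\Gamma(\mu)$ for every $\mu$.*

*Proof:* Run Algorithm 2 for $(\mu,u,W)$, and let $\tau$ be the first $k$ with $\omega_m(\mu,k)>W$. The schedule and the stopping time $\tau$ remain fixed when we vary the true rates below. Suppose that $q=\Pr_\mu\{\tau=\infty\}>0$. With $K$ as in Lemma 4, define for large $j$
$$k_j=j!,\qquad\delta_j=\sqrt{\frac{\ln j}{Kk_j}},\qquad\nu_j=\mu+\delta_ju.$$

On $\{\tau>k_j\}$, Lemma 3 gives
$$\nu_j\cdot x_m(k_j)\ge\delta_j(\kappa k_j-C)-W.$$
The right side has order $\sqrt{k_j\ln\ln k_j}$, because $\ln\ln k_j\sim\ln j$. Markov's inequality and the assumption on $F_m$ yield $\Pr_{\nu_j}\{\tau>k_j\}\to0$.

Next, $Kk_{j-1}\delta_j^2=(\ln j)/j\to0$. By (6), $\Pr_{\nu_j}\{\tau>k_{j-1}\}\ge q-o(1)$. The event $\mathcal E_j=\{k_{j-1}<\tau\le k_j\}$ therefore satisfies $\Pr_{\nu_j}\{\mathcal E_j\}\ge q/2$ for all large $j$. Since $Kk_j\delta_j^2=\ln j$, inequality (7) gives
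$$\Pr\nolimits_\mu\{\mathcal E_j\}\ge\frac{q^2}{4j}.$$
The events $\mathcal E_j$ are disjoint and the harmonic series diverges, a contradiction. ■

Theorems 1 and 3 show that Algorithm 1 has $U_m(\mu)=\lambda\Gamma(\mu)$ for every device and every rate vector. The next theorem shows that the assumption of Theorem 3 is sharp. Write $\Delta(\mu)=\max_{z,a,b}|\mu_{z,a}-\mu_{z,b}|$. Since $\Gamma(\mu)\ge(S-1)\Delta(\mu)$, the bound below beats (3) whenever $S\ge4$ and $\Delta(\mu^\circ)>0$.

**Theorem 4.** *For every $\mu^\circ\in(0,1)^D$ and $\varepsilon\in(0,1)$, there is a rule with $F_m(k)=O(\sqrt{k\ln\ln k})$ for all $m$ such that, under every schedule,*
$$\Pr\nolimits_{\mu^\circ}\{\omega_m(\mu^\circ,\infty)\le2\lambda\Delta(\mu^\circ)\ \text{ for all } m\}\ge1-\varepsilon.$$

*Proof:* The rule starts by trusting $\mu^\circ$. It gives the settings, in decreasing order of $\mu^\circ_{z,a}$, to the devices in increasing order of $\mu^\circ\cdot N_m$. Each difference $\mu^\circ\cdot(N_m-N_{m'})$ changes by at most $\Delta(\mu^\circ)$, and a nonzero difference never receives an increment of its own sign. These differences therefore stay within $\pm\Delta(\mu^\circ)$, and $|\mu^\circ\cdot x_m|\le\lambda\Delta(\mu^\circ)$.

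Meanwhile the rule tests $\mu^\circ$. For each index $j=(z,a)$, we may regard its results as read in order from an i.i.d. sequence. Let $T_j(n)$ be the sum of the first $n$ terms, and let $n_j$ be the number read so far. Set $\beta(0)=0$ and
$$\beta(n)=\sqrt{2^{i-1}\ln(4Di^2/\varepsilon)}\qquad\text{for }2^{i-1}\le n<2^i,\ i\ge1.$$
Let $\tau$ be the first transaction after which $|T_j(n_j)-n_j\mu^\circ_j|>\beta(n_j)$ for some $j$. From then on, the rule runs Algorithm 1 with fresh counters.

Under $\mu^\circ$, Hoeffding's maximal inequality [17] states that
$$\Pr\Big\{\max_{n\le n'}|T_j(n)-n\mu_j^\circ|>y\Big\}\le2e^{-2y^2/n'}.$$
Taking $n'=2^i$ and summing over $i$ and $j$ gives $\Pr_{\mu^\circ}\{\tau<\infty\}\le\sum_{i\ge1}\varepsilon/(2i^2)<\varepsilon$. This proves the claim at $\mu^\circ$.

Now let the true rates be any $\mu$, and put $k'=\min\{k,\tau-1\}$. At time $k'$ all tests pass, and $|x_{m,j}(k')|\le n_j\le Mk$. Hence
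$$|\mu\cdot x_m(k')|\le1+\sum_jn_j|\mu_j-\mu^\circ_j|\le1+\sum_j\Big(\beta(Mk)+\max_{n\le Mk}|T_j(n)-n\mu_j|\Big).$$
By Doob's $L^2$ inequality, each maximum has expectation at most $\sqrt{Mk}$. Transaction $\tau$ adds at most $1$, and all later transactions together add at most $\lambda\Gamma(\mu)\le DS$ by Theorem 1. Since $\beta(Mk)=O(\sqrt{k\ln\ln k})$, the bound on $F_m$ follows. ■

### C. Discussion

If congestion is a fixed function of the profile, as in the service-oriented model of [1], then $\mathcal Q$ may or may not be rich. Lemma 3 uses only the probes of the listed vectors $r_i$. For arbitrary $\mathcal Q$, Theorems 2 and 3 therefore hold, with the same proofs, when the sum (2) is restricted to the triples $(z,a,b)$ that have a probe. We do not determine the exact constant when this restricted sum is smaller than $\Gamma(\mu)$.

Theorems 2 and 3 concern guarantees over all schedules, including those that react to past assignments. A rule tailored to one profile-selection algorithm may do better on the sequences that this algorithm produces. For rules with bounded count differences, Corollary 2 shows that purely random announcements already force the full constant.

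Finally, our measure adds up success probabilities. The realized results contain additional Bernoulli noise, which Theorem 1 does not bound.

## V. Application to Online Apportionment

In the model of [11], $S$ parties receive shares $p(k)\in[0,1)^S$ at step $k$, with an integer sum $H(k)$. A method must immediately give one seat each to $H(k)$ parties with positive shares. It is *ex-ante proportional* if, on every fixed share sequence, party $a$ is seated at step $k$ with probability $p_a(k)$. Let $x_a(k)$ be the party's cumulative seats minus its cumulative shares.

We apply Section III with the parties as settings and the possible outcomes of a lottery as weighted devices.

**Theorem 5.** *For every $S\ge2$, there is an ex-ante proportional online method such that, on every outcome and for all $a,k,k_1,k_2$,*
$$|x_a(k)|<\lfloor S/2\rfloor,\qquad|x_a(k_2)-x_a(k_1)|\le S-1.\tag{8}$$
*Among all online methods, the second constant is optimal for every $S$, and the first is optimal for odd $S$.*

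*Proof:* The method maintains an ordered list of $I$ seat histories, with probabilities $w_i>0$ and seat totals $N_i\in\mathbb Z^S$, such that
$$N_i-N_j+o\in\Pi\qquad\text{for all }i\le j.\tag{9}$$
Initially the list contains only the empty history. Given shares $p$ with sum $H$, choose weights $w_{i,B}\ge0$, indexed by the $H$-element sets $B\subseteq\mathcal A$, that minimize
$$\sum_{i,B}w_{i,B}\Big(N_i(B)-\frac iI\,o(B)\Big)$$
subject to
$$\sum_Bw_{i,B}=w_i\quad\forall i,\qquad\sum_i\sum_{B\ni a}w_{i,B}=p_a\quad\forall a.$$
This program is feasible, since $p$ is a convex combination of indicator vectors of $H$-element sets. If the actual history is $i$, the method selects $B$ with probability $w_{i,B}/w_i$. The constraints give ex-ante proportionality and exclude parties with zero share.

The new list consists of the pairs $(i,B)$ with positive weight, ordered first by $i$ and then by increasing $o(B)$. To check (9), let $(i,B)$ precede $(j,B')$, and put $d=N_i-N_j$.

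- Suppose that $i<j$. For any $a\in B\setminus B'$ and $b\in B'\setminus B$, exchanging $a$ and $b$ on a small common amount of weight preserves the constraints. Optimality gives $d_a+\theta o_a\le d_b+\theta o_b$ with $\theta=(j-i)/I$. Match $B\setminus B'$ with $B'\setminus B$ arbitrarily.
- Suppose that $i=j$. Then $d=0$ and $o(B)\le o(B')$. Since $o$ takes at most two values, we can match $B\setminus B'$ with $B'\setminus B$ so that $o_a\le o_b$ in each pair. Take $\theta=\frac12$.

In both cases the matched pairs are disjoint. Applying Lemma 1 to them one after another proves (9) for the new list.

By ex-ante proportionality, the cumulative shares equal $\sum_jw_jN_j$. In history $i$ we therefore have $x=\sum_jw_j(N_i-N_j)$, and (9) gives $|x_a|\le(1-w_i)\lfloor S/2\rfloor$.

For the second bound, let $k_1\le k_2$. Two histories at time $k_2$ have ancestors at time $k_1$ that are equal or in the same order. By (9), their difference in coordinate $a$ changes by at most $2f(1)=S-1$ between these times. Averaging over the second history completes the proof of (8).

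For optimality, present shares $(1/M,1-1/M)$ to two parties at a time. The vector $x$ then moves exactly as a device's surplus moves under a probe, and this is all that the proof of Lemma 3 uses. Suppose that a method guaranteed a window bound below $S-1$, or a bound on all $|x_a(k)|$ below $(S-1)/2$. Then $x$ would be bounded, and for large $M$ the unfairness for $v=e_a$ would be at most some $W<\lambda(S-1)$. This contradicts Lemma 3. ■

The lower bound $(S-1)/2$ is due to [7], [11]. Theorem 5 shows that, for odd $S$, requiring exact unbiasedness does not increase it. For $S\le3$ we recover the guarantee of [11].

For even $S\ge4$, we place the best first constant in (8) only between $(S-1)/2$ and $S/2$. The method uses the whole past share sequence, and we do not claim that it runs in polynomial time.

## VI. Numerical Example

The values below are computed from the formulas above, without simulation. Take one condition, $M=5$ devices and $S=6$ settings, with illustrative rates $0.4,0.5,\dots,0.9$. There are $252$ profiles, and $\Gamma(\mu)=3.5$.

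Suppose that the cloud repeatedly uses the profile with two devices at rate $0.9$ and three at rate $0.5$. Under random permutations, $\mu\cdot x_m(k)$ has standard deviation $\sqrt{0.0384\,k}$. This is about $20$ recognitions at $k=10^4$ and about $196$ at $k=10^6$.

Under Algorithm 1, no device gains or loses more than $2.8$ expected recognitions in any window, whatever the profile sequence. No two devices ever differ by more than $3$ uses of any setting. A cloud that was told the rates could guarantee $0.8$ in place of $2.8$. By Theorem 3, any rule with worst-case drift $O(\sqrt k)$ cannot guarantee less than $2.8$.

## VII. Conclusions

Grouping joint actions into profiles leaves the cloud with the task of sharing each profile among the devices. A minimum-cost assignment performs this task with unfairness at most $(1-1/M)\Gamma(\mu)$ and leaves the regret unchanged. When the possible announcements are rich, this value is optimal even among rules that learn the rates, outside a null set of rate vectors. The reason is that any improvement forces a linear imbalance of counts, which magnifies the estimation error faster than learning reduces it. The exact constant for a prescribed congestion map, and the best cumulative deviation of unbiased apportionment for even $S\ge4$, remain open.

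## Appendix A

**Lemma 1.**

*Proof:* Put $y=d+o$. We first show that $y_a\le y_b$. The difference $d_a-d_b$ is an integer, and $o_a-o_b\in\{-1,0,1\}$. If $o_a-o_b=1$, the hypothesis gives $d_a-d_b\le-\theta$, hence $d_a-d_b\le-1$. Otherwise it gives $d_a-d_b\le\theta$, hence $d_a-d_b\le0$. In both cases $y_a\le y_b$.

Adding $e_a-e_b$ preserves $y(\mathcal A)$, and it increases $y(B)$ only if $a\in B$ and $b\notin B$. For such a set, with $j=|B|$,
$$2y(B)\le y(B\setminus\{a\})+y(B\cup\{b\})\le f(j-1)+f(j+1)=2f(j)-1.$$
Moreover, $f(j)-y(B)$ is an integer. For odd $S$ both terms are integers, and for even $S$ both are congruent to $j/2$ modulo $1$. Thus $y(B)+1\le f(j)$, as required. ■

**Lemma 2.**

*Proof:* By symmetry, assume that $v_1\ge\dots\ge v_S$. Applying the constraints of $\Pi$ to a set and its complement gives $|y(\{1,\dots,j\})|\le f(j)$. Summation by parts yields
$$|v\cdot y|=\Big|\sum_{j=1}^{S-1}(v_j-v_{j+1})\,y(\{1,\dots,j\})\Big|\le\frac12\sum_{j=1}^{S-1}j(S-j)(v_j-v_{j+1}).$$
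The gap $v_j-v_{j+1}$ occurs in exactly $j(S-j)$ of the differences $v_a-v_b$ with $a<b$. This proves the claim. ■

**Lemma 3.**

*Proof:* Fix a run and a time $k$ with $\omega_m(v,k)\le W$. All times below are at most $k$.

*Length of a phase.* Let $r_i=e_{z,a}-e_{z,b}$, and suppose that its probe puts $j$ devices on setting $a$. Each announcement of this probe changes $x_m$ by $(1-j/M)r_i$ or by $-(j/M)r_i$. After $l$ steps of the phase, the displacement is therefore $\alpha_lr_i$, with $\alpha_l\equiv-lj/M\pmod1$.

Since $\gcd(j,M)=1$, the numbers $\alpha_0,\dots,\alpha_{M-1}$ are distinct multiples of $1/M$. The corresponding values of $s$ span a length of at least $\lambda s_i$. The $\rho$-neighborhood of $J_i$ has length $Ws_i/\Gamma(v)+2\rho<\lambda s_i$. Hence every phase ends within $M-1$ steps.

*A potential.* Let $\gamma$ be the minimum of $1$ and all gaps $\sigma_i-\sigma_{i+1}$, and let $\Lambda=1+\max_i|\sigma_i|$. Let $\phi:\mathbb R\to\mathbb R$ be the continuous function with $\phi(0)=0$ that has slope $\sigma_i$ on $J_i$, slope $\sigma_1+\gamma$ on $(-\infty,0]$ and slope $\sigma_n-\gamma$ on $[W,\infty)$.

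The function $\phi$ is concave and $\Lambda$-Lipschitz. Its slope is at least $\sigma_i+\gamma$ to the left of $J_i$ and at most $\sigma_i-\gamma$ to the right. Thus, if $\xi\in J_i$ and $\xi'$ is at distance more than $\rho$ from $J_i$, then
$$\phi(\xi')-\phi(\xi)\le\sigma_i(\xi'-\xi)-\gamma\rho.\tag{10}$$
Define
$$\Psi(l)=u\cdot x_m(l)-\phi\big(s(l)-L(l)\big)-\Lambda L(l),$$
so that $\Psi(0)=0$.

*Gain per phase.* Consider a completed phase from $k_0$ to $k_1$ that uses $r_i$. Put $\xi=s(k_0)-L(k_0)$ and $\xi'=s(k_1)-L(k_0)$. The surplus moves parallel to $r_i$, so $u\cdot x_m$ changes by $\sigma_i(\xi'-\xi)$. Since $L(k_1)\le L(k_0)$ and $\phi$ is $\Lambda$-Lipschitz,
$$\Psi(k_1)\ge u\cdot x_m(k_1)-\phi(\xi')-\Lambda L(k_0).$$
Together with (10), this gives $\Psi(k_1)-\Psi(k_0)\ge\gamma\rho$.

*Conclusion.* At least $k/M-1$ phases are completed by time $k$. Let $k'$ be the end of the last one, or $0$ if there is none. Since $0\le s(k')-L(k')\le W$ and $L(k')\ge-W$,
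$$u\cdot x_m(k')\ge\Psi(k')-2\Lambda W\ge\gamma\rho\,(k/M-1)-2\Lambda W.$$
Fewer than $M$ steps remain, and each changes $u\cdot x_m$ by at most $2$. Hence (5) holds with
$$\kappa=\frac{\gamma\rho}M,\qquad C=\gamma\rho+2\Lambda W+2M.$$

If the entries of $v$ are distinct, then nearby valuations have the same list $r_1,\dots,r_n$. For them, $u$ remains separating and $W<\lambda\Gamma$ remains true. The expressions for $\kappa$ and $C$ are continuous in the valuation, so $\kappa/2$ and $C+1$ serve throughout a neighborhood. ■

**Lemma 4.**

*Proof:* Let $\ell$ be the likelihood ratio of the first $k$ transactions under $\nu$ relative to $\mu$. The factors due to the rule and the schedule cancel, leaving $Mk$ Bernoulli likelihood ratios. Under $\mu$, a factor with index $j=(z,a)$ has conditional mean one and conditional second moment
$$1+\frac{(\nu_j-\mu_j)^2}{\mu_j(1-\mu_j)}\le e^{K\delta^2/M}.$$
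Thus $E_\mu[\ell]=1$ and $E_\mu[\ell^2]\le e^{Kk\delta^2}$. Applying the Cauchy–Schwarz inequality to $E_\mu[(\ell-1)\mathbf 1_{\mathcal E}]$ gives (6), and applying it to $E_\mu[\ell\mathbf 1_{\mathcal E}]$ gives (7). ■
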